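# A Square-Root Law for the K-User Fading Interference Channel with Blind Sources and an Out-of-Band Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-user Gaussian interference channel (IC) with i.i.d. Gaussian fading is aided by an out-of-band relay. The relay listens to the sources over a band of relative width $\eta_{MAC}$ and broadcasts to the destinations over a band of relative width $\eta_{BC}$. The sources never learn the fading gains. The relay and the destinations learn them, possibly only after transmission over the IC has ended.

Separate use of the IC and the relay gives $1+\min\{\eta_{MAC},\eta_{BC}\}$ degrees of freedom (DoF). For every $K$ and all bandwidths, the optimal sum DoF is shown to lie between $\min\{\eta_{MAC},F(\eta_{BC})\}$ and this number plus one. Here $F(y)=\frac12\big(y+\sqrt{y^2+4Ky}\big)$ for $y\le K/2$, and $F(y)=K/2+y$ otherwise. Thus, when the source-to-relay band is wide enough, a broadcast band of fixed width yields $\sqrt{K\eta_{BC}}+O(1)$ DoF, and interference forwarding beats signal relaying by an unbounded factor. Under a similar condition on the source-to-relay band, the sum capacity is $K^{1/2+o(1)}$ at every fixed signal-to-noise ratio.

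The converse covers all codes, linear or not. It rests on a new entropy inequality for independent codewords mixed by random gains.

## I. Introduction

A terminal with two radios can use the second one to relieve interference on the first. Sahin, Simeone and Erkip [1] modelled this situation as an interference channel with an out-of-band relay (IC-OBR). The relay may carry fresh data to the intended destinations, which is called *signal relaying*. It may instead describe the signals that disturb them, which is called *interference forwarding*. The first option uses the IC and the out-of-band relay channel (OBRC) *separably*. The second requires joint coding over both.

For two users, [1] shows that separable operation is optimal if each destination has its own link from the relay and these links are the bottleneck. For a broadcasting relay, it proves a sum-capacity counterpart under mixed interference. It closes by asking what happens with more sources, in view of interference alignment.

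This paper studies that question for one broadcasting relay and a fading IC. A broadcast bit reaches all $K$ destinations, so it could be useful many times. However, each destination sees a different mixture of the interferers, and it is not clear that one bit can be relevant to many mixtures.

The answer depends on who has channel state information (CSI). If no transmitter has it, separable operation is DoF-optimal. The same holds in the relay-to-destinations (R-to-D) bottleneck regime if all transmitters have it and $K$ is even. Our main subject is the intermediate case, in which the sources are blind and the relay has outdated CSI. Suppose that the relay can decode the messages. We show that the broadcast bandwidth needed for a sum DoF $x\in[1,K]$ is at least $(x-1)^2/(K+x-1)$ and at most
$$\frac{x^2}{K+x}.$$
For a broadcast band of fixed width, each relayed bit therefore delivers on the order of $\sqrt K$ message bits.

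Two lines of work are closely related. The first concerns *relaying in interference networks*. For two users, Tian and Yener [2] found the symmetric capacity of the IC-OBR within a constant gap, and Razaghi et al. [3] studied when one shared relay bit is worth two bits. The $K$-user IC has $K/2$ DoF with CSI at the sources [4] and one DoF without it [5]. In-band relays with CSI can restore $K/2$ DoF for blind sources, using a number of relay antennas that grows with $K$ [6].

The second concerns *outdated CSI and coded side information*, starting with [7]. Kang and Choi [9] combined ergodic alignment [8] with delayed CSI at the sources to obtain $2K/(K+2)$ DoF. Castanheira, Silva and Gameiro [10] reached order $\sqrt K$ with delayed CSI at the sources. Yao and Jafar [11] showed that broadcasting to many users with generic linear demands and side information costs $dm/(m+m')$ in the nontrivial regime, where $d$, $m$ and $m'$ are the dimensions of the data, a demand and a user's side information. For $(d,m,m')=(x,x/K,1)$ this is the expression above.

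Our achievable scheme adapts these ideas. The main contribution is the converse. In [11] the side information is a given linear function of the data. Here it is produced by codebooks that the designer may choose freely, including nonlinear, bursty and power-layered ones. We show that no such choice gains more than one DoF in total.

Section II gives the model. Section III presents the bounds and applies them to fixed and variable bandwidth allocation. Section IV concludes, and the longer proofs are in the Appendix.

*Notation*: Logarithms are in base 2, $\mathcal C(x)=\frac12\log(1+x)$, $[k]=\{1,\dots,k\}$ and $X_B=(X_j)_{j\in B}$. A signal without a time index denotes a whole block. The letter $c$ denotes constants that depend only on $K$ and may change from line to line.

## II. System Model

We consider the Type-II model of [1] with $K\ge2$ users and a fading IC. Source $i$ has a message $W_i$ of rate $R_i$ for destination $i$. The messages are independent and uniform. On the IC, destination $i$ receives
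$$Y_{i,t}=\sum_{j=1}^K h_{ij,t}X_{j,t}+Z_{i,t},\qquad t=1,\dots,n.$$
The gains $h_{ij,t}$ are i.i.d. $\mathcal N(0,1)$, and $\mathsf H$ denotes all of them. On the OBRC, the relay and the destinations receive
$$Y_{R,t}=\sum_{j=1}^K X_{jR,t}+Z_{R,t},\quad t\le\eta_{MAC}n,\qquad\quad Y_{Ri,t}=X_{R,t}+Z_{Ri,t},\quad t\le\eta_{BC}n .$$
All signals are real and all noises are i.i.d. $\mathcal N(0,1)$. Each input has average power at most $P$ per use of its channel. Per IC channel use, the two hops of the OBRC have sum capacities
$$C_{MAC}=\eta_{MAC}\,\mathcal C(KP),\qquad C_{BC}=\eta_{BC}\,\mathcal C(P).$$

A code consists of three kinds of maps.

- Source $j$ maps $W_j$ to $(X_j,X_{jR})$. This map does not depend on $\mathsf H$, and we call the sources *blind*.
- The relay maps $(Y_R,\mathsf H)$ to $X_R$. It may broadcast after the IC block is over, so outdated CSI suffices.
- Destination $i$ maps $(Y_i,Y_{Ri},\mathsf H)$ to an estimate of $W_i$.

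The sum capacity $C_\Sigma$ is defined under vanishing average error probability, and the sum DoF is $d_\Sigma=\limsup_{P\to\infty}C_\Sigma/\mathcal C(P)$. Under *fixed bandwidth allocation*, $\eta_{MAC}$ and $\eta_{BC}$ are given. Under *variable bandwidth allocation*, $d_\Sigma$ is maximized subject to $\eta_{MAC}+\eta_{BC}=\eta$. Operation is *separable* if the IC and the OBRC carry independent messages that are decoded separately.

The results use the function
$$\varphi(x)=\begin{cases}x^2/(K+x),&0\le x\le K,\\ x-K/2,&x\ge K.\end{cases}$$
It is increasing and convex, with slopes in $[0,1]$. Its inverse is
$$F(y)=\begin{cases}\frac12\big(y+\sqrt{y^2+4Ky}\big),&0\le y\le K/2,\\ K/2+y,&y\ge K/2.\end{cases}$$

## III. Analysis of the K-User IC-OBR

### A. Outer Bounds

For a set $B$ of sources, define
$$g_k(B)=I(X_B;Y_{[k]}\mid X_{B^c},\mathsf H).$$
This is the information that $k$ cooperating destinations obtain about $X_B$ from the IC when the other codewords are known. It does not depend on which $k$ destinations are chosen. To define $g_{K+1}$, we add one fictitious destination with the same statistics.

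**Proposition 1 (Entropy Inequality for Blind Sources):** For every code, every $P\ge16$, every nonempty $B\subseteq[K]$ and every $k\in[K]$,
$$\sum_{j\in B}I(X_j;Y_{[k]}\mid X_{B^c},\mathsf H)+k\big[g_{k+1}(B)-g_k(B)\big]\le g_k(B)+cn\log\log P.\tag{1}$$

*Proof:* Appendix A.

**Remark 1:** Without its second term, (1) follows from the independence of the codewords. The second term says that if one more antenna would still learn something, then $k$ times that amount of what is already known is unavailable as information about individual codewords.

This property depends on the additive mixing, and statistical equivalence of the destinations does not imply it. For example, let each destination observe the symbol of one of $N$ sources, chosen at random and identified to it, and let the symbols be i.i.d. with unit entropy. For $k=1$, the left side of (1) is then $2-1/N$ per channel use, while $g_1$ is $1$ per channel use.

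**Proposition 2 (Outer Bounds):** Under fixed bandwidth allocation, the following hold.

(*i*) $C_\Sigma\le\mathcal C(KP)+C_{MAC}$.

(*ii*) For every integer $1\le m\le K/2$,
$$C_\Sigma\le \frac Km\,C_{BC}+(m+1)\,\mathcal C(KP).$$

(*iii*) For every $\lambda\in[0,1]$,
$$\lambda d_\Sigma\le\eta_{BC}+\max_{1\le s\le\lceil K/2\rceil}(\lambda a_s-b_s),\qquad a_s=\frac{sK}{K-s+1},\quad b_s=\frac{s(s-1)}{K-s+1},\tag{2}$$
where $s$ ranges over integers.

*Proof:* Appendix B.

Bound (*ii*) is elementary and gives the order $\sqrt K$. Bound (*iii*) uses Proposition 1 and is accurate to one DoF.

### B. Achievable Rates

We first describe the simplest form of the scheme, ignoring noise. Each source repeats one symbol throughout a *frame* of $M$ channel uses. Afterwards, the relay forms groups of $M+1$ frames whose cross gains happened to be nearly equal. For each source, it broadcasts the sum of that source's $M+1$ symbols.

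A destination adds the $M+1$ frames of a group. The interference in the result depends only on the broadcast sums, so it can be removed. The direct gains differ from frame to frame, so the destination is left with $M$ new equations in its own symbols. Its own broadcast sum supplies the last equation. Thus $K$ relayed symbols deliver $K(M+1)$ message symbols.

The general scheme sends $p$ symbols per frame.

**Proposition 3 (Achievable Rates):** For integers $1\le p\le M$, there is a constant $\gamma_{p,M}\in(0,\infty)$, independent of $K$ and $P$, with the following property. If
$$\frac{Kp^2}{M(M+p)}\big(\mathcal C(KP)+3\big)\le C_{BC},\tag{3}$$
then
$$C_\Sigma\ge\min\Big\{C_{MAC},\ \frac{Kp}{2M}\log\frac{P}{\gamma_{p,M}}\Big\}.\tag{4}$$
The scheme gives all users equal rates, and one may take $\gamma_{1,M}=3e^3$. Here $P$ is the power used on the IC. The OBRC enters only through $C_{MAC}$ and $C_{BC}$.

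*Proof:* Appendix C.

**Remark 2:** The case $p=M=1$ is essentially the scheme of [9], with its second phase carried by the relay.

### C. Results for Fixed OBRC Bandwidth Allocation

The following is the main result.

**Proposition 4 (Sum DoF to Within One):** For all $K\ge2$ and $\eta_{MAC},\eta_{BC}\ge0$,
$$\min\{\eta_{MAC},F(\eta_{BC})\}\ \le\ d_\Sigma\ \le\ \min\{\eta_{MAC},F(\eta_{BC})\}+1.\tag{5}$$
If $K$ is even, $\eta_{BC}\ge K/2$ and $\eta_{MAC}\ge K/2+\eta_{BC}$, then $d_\Sigma=K/2+\eta_{BC}$ exactly.

*Proof:* For $x=Kp/M$, the coefficient in (3) equals $\varphi(x)$. Proposition 3 therefore gives $d_\Sigma\ge\min\{\eta_{MAC},x\}$ whenever $\varphi(x)<\eta_{BC}$. Such $x$ are dense in $[0,K]$, which proves the lower bound when it is at most $K$.

If the lower bound exceeds $K$, take $p=M=1$. This gives $K$ DoF using bandwidths $K$ and $K/2+\epsilon$ on the two hops. Signal relaying over the remaining bandwidth adds $\min\{\eta_{MAC}-K,\ \eta_{BC}-K/2-\epsilon\}$. Now let $\epsilon\to0$.

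For the upper bound, Proposition 2(*i*) gives $d_\Sigma\le\eta_{MAC}+1$. Next, let $s\le\lceil K/2\rceil$ and $k=s-1$. Then $a_s-1=k(K+1)/(K-k)\le K$, and
$$\varphi(a_s-1)=\frac{k^2(K+1)^2}{(K-k)(K^2+k)}\le\frac{k(k+1)}{K-k}=b_s,$$
because $(k+1)(K^2+k)-k(K+1)^2=(K-k)^2$. We may assume $d_\Sigma\ge1$. Let $\lambda\in[0,1]$ be the right derivative of $\varphi$ at $d_\Sigma-1$. By convexity,
$$b_s\ge\varphi(a_s-1)\ge\varphi(d_\Sigma-1)+\lambda(a_s-d_\Sigma).$$
Substituting in (2) gives $\varphi(d_\Sigma-1)\le\eta_{BC}$, that is, $d_\Sigma\le F(\eta_{BC})+1$.

Finally, $a_s-b_s=s$. So (2) with $\lambda=1$ reads $d_\Sigma\le\eta_{BC}+\lceil K/2\rceil$, which proves the last claim. $\Box$

**Remark 3:** Suppose that $\eta_{MAC}\ge F(\eta_{BC})$. For fixed $\eta_{BC}>0$ and $K\to\infty$, (5) gives
$$d_\Sigma=\sqrt{K\eta_{BC}}+O(1).$$
For $\eta_{BC}=\beta K$ with $0<\beta\le1/2$, the DoF per user converges to the positive solution $d$ of $d^2/(1+d)=\beta$.

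The next result identifies where the gain comes from. Apart from its first sentence, it concerns variations of the model.

**Proposition 5 (Optimality of Separable Operation):** With blind sources, the best separable scheme has $1+\min\{\eta_{MAC},\eta_{BC}\}$ DoF.

(*i*) This value is optimal if the relay does not know $\mathsf H$.

(*ii*) It is also optimal if the broadcast band is replaced by $K$ dedicated links, each of bandwidth $\eta_{BC}/K$.

(*iii*) Suppose instead that the sources know $\mathsf H$ in advance, that $K$ is even, and that $\eta_{MAC}\ge\eta_{BC}$. Then the sum DoF is $K/2+\eta_{BC}$, and separable operation achieves it.

*Proof:* Appendix D.

**Remark 4:** Part (*ii*) is the analogue of the R-to-D bottleneck result of [1]. Parts (*i*) and (*ii*) show that the square-root gain needs both CSI at the relay and a common broadcast signal. By part (*iii*), blind sources lose no DoF relative to fully informed sources in the exact case of Proposition 4.

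The growth with $K$ also occurs at finite signal-to-noise ratio (SNR).

**Proposition 6 (Fixed SNR):** Fix $P>0$ and $\eta_{BC}>0$, and let $\eta_{MAC}$ grow with $K$ so that $C_{MAC}\ge\sqrt K$. There are $\kappa_1,\kappa_2>0$, depending only on $P$ and $\eta_{BC}$, such that for all large $K$,
$$\kappa_1\sqrt{K/\log K}\ \le\ C_\Sigma\ \le\ \kappa_2\sqrt{K\log K}.$$
Separable operation achieves only $O(\log K)$.

*Proof:* For the upper bound, take $m=\lceil\sqrt{K/\log K}\,\rceil$ in Proposition 2(*ii*).

For the lower bound, use the IC for a fraction $\alpha=\min\{1,P/250\}$ of the time, with power $250$. Apply Proposition 3 with $p=1$ and
$$M=\Big\lceil\sqrt{K\big(\mathcal C(250K)+3\big)/C_{BC}}\,\Big\rceil .$$
Since $250>4\cdot3e^3$, the sum rate is at least $\min\{C_{MAC},\alpha K/M\}$.

By Proposition 2(*i*) with no relay, the IC alone carries at most $\mathcal C(KP)$. A separable scheme is therefore limited to $\mathcal C(KP)+C_{BC}$. $\Box$

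### D. Results for Variable OBRC Bandwidth Allocation

Signal relaying sends every bit over both hops, so separable operation gives $1+\eta/2$ DoF. With many users, interference forwarding removes this half-duplex loss.

**Proposition 7 (Variable Allocation):** Let $x$ solve $x+\varphi(x)=\eta$. Then $x\le d_\Sigma\le x+1$. Moreover, if $0<\eta\le\sqrt K$, then
$$1+\eta\Big(1-\frac2{\sqrt K}\Big)\le d_\Sigma\le1+\eta .$$

*Proof:* The maximum of $\min\{\eta_{MAC},F(\eta_{BC})\}$ over all allocations is $x$, attained at $\eta_{MAC}=x$. The first claim follows from (5), and so does $d_\Sigma\le1+\eta$.

For the remaining bound, set $\alpha=\eta/\sqrt K$, $\eta_{BC}=\alpha$ and $\eta_{MAC}=\eta-\alpha$. Use the whole OBRC together with a fraction $\alpha$ of the IC. Since $F(1)\ge\sqrt K$, Proposition 4 gives
$$\alpha\min\{(\eta-\alpha)/\alpha,\ F(1)\}=\eta-\alpha$$
DoF. Time division on the rest of the IC adds $1-\alpha$. $\Box$

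## IV. Concluding Remarks

With blind sources and i.i.d. Gaussian fading, a relay that can decode the messages and has outdated CSI gains far more from forwarding aligned interference than from relaying signals. We have determined the resulting sum DoF to within one, for every number of users and all bandwidths. This fixes the leading constant in the square-root law and the per-user tradeoff of large networks.

Three points remain open. The gap of one DoF is not closed in general. At fixed SNR, the bounds differ by a factor of order $\log K$. Finally, like ergodic alignment, the scheme needs very long blocks, and we do not know how much of the gain survives a delay constraint.

## Appendix

We use two standard facts. First, an integer-valued random variable with second moment $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$ [15]. Second, $E\big|\log|f|\big|<\infty$ for every nonzero polynomial $f$ in independent standard Gaussian variables.

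### A. Proof of Proposition 1

Let $N=|B|$. By the chain rule,
$$I(X_j;Y_{[k]}\mid X_{B^c},\mathsf H)=g_k(B)-g_k(B\setminus j),\qquad j\in B,\tag{6}$$
$$g_{k+1}(B)-g_k(B)=h(Y_{k+1}\mid Y_{[k]},X_{B^c},\mathsf H)-h(Z_{k+1}).\tag{7}$$
Since the codewords are independent,
$$\sum_{j\in B}I(X_j;Y_{[k]}\mid X_{B^c},\mathsf H)\le g_k(B).\tag{8}$$

*The case $k\ge N$.* Subtract the known codewords. In each channel use, let $A$ be the $N\times N$ gain matrix from $B$ to the first $N$ destinations, and let $a^T$ be the gain row of destination $k+1$. Then $Y_{k+1,t}-a^TA^{-1}Y_{[N],t}$ contains only noise. Hence
$$h(Y_{k+1}\mid Y_{[k]},X_{B^c},\mathsf H)-h(Z_{k+1})\le nE\,\mathcal C(\|a^TA^{-1}\|^2)\le cn.\tag{9}$$
The expectation is finite by Cramer's rule and the second fact. Together, (7)–(9) give (1). Note that (9) also holds when the inputs depend on $\mathsf H$.

From now on let $k\le N-1$. By (6), we must prove
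$$\sum_{j\in B}g_k(B\setminus j)\ge k\,g_{k+1}(B)+(N-k-1)\,g_k(B)-cn\log\log P.\tag{10}$$
Steps 1–3 below hold for any set of sources and any number of destinations up to $K+1$. Steps 1 and 3 follow the aligned image sets method of Davoodi and Jafar [12]. Steps 2 and 3 together give an entropy analogue of the matroid union formula [13].

*Step 1: Discretization.* Let $L=\lceil\frac12\log P\rceil$ and write
$$X_{j,t}=2^LJ_{j,t}+\bar X_{j,t}+\xi_{j,t},$$
where $J_{j,t}\in\mathbb Z$, $\bar X_{j,t}\in\{0,\dots,2^L-1\}$ and $\xi_{j,t}\in[0,1)$. The power constraint bounds the time average of $EJ_{j,t}^2$ by $4$, so $H(J)\le cn$. Define
$$\bar Y_{i,t}=\Big\lfloor\sum_{j\in B}h_{ij,t}\bar X_{j,t}\Big\rfloor,\qquad \bar g_k(B)=H(\bar Y_{[k]}\mid\mathsf H).$$

Let $Y$ denote the first $k$ outputs with the sources outside $B$ removed, and let $\bar Y=\bar Y_{[k]}$. Each variable $Y_{i,t}-2^L\sum_{j\in B}h_{ij,t}J_{j,t}-\bar Y_{i,t}$ has second moment at most $c$. Therefore
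$$H(\bar Y\mid Y,J,\mathsf H)\le cn,\qquad h(Y\mid\bar Y,J,\mathsf H)-h(Z_{[k]})\le cn.$$
Since $\bar Y$ is a function of $(X_B,\mathsf H)$, the first bound gives $\bar g_k(B)\le I(\bar Y;Y\mid\mathsf H)+cn\le g_k(B)+cn$. The second gives $g_k(B)\le H(\bar Y,J\mid\mathsf H)+cn\le\bar g_k(B)+cn$. It thus suffices to prove (10) for $\bar g$.

View each $\bar X_j$ as an array of bits indexed by $[n]\times[L]$. A *profile* $T$ is a set of positions that consists, for each $t$, of the $r_t$ most significant positions, where $0\le r_t\le L$. There are $(L+1)^n$ profiles, and they are closed under union and intersection. Let $\bar X_j[T]$ be the bits of $\bar X_j$ in $T$, and let $u(T)=nL-|T|$.

*Step 2: An upper bound.* Let $\Theta$ be a function of the codewords, and let $T$ be a profile determined by $\Theta$. Then
$$\bar g_k(B)\le H(\Theta)+\sum_{j\in B}H(\bar X_j[T]\mid\Theta)+kE\,u(T)+cn.\tag{11}$$
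To see this, let $X^\circ_j$ be $\bar X_j$ with the bits outside $T$ set to zero. Given $\Theta$, the integer $\bar Y_{i,t}-\lfloor\sum_{j\in B}h_{ij,t}X^\circ_{j,t}\rfloor$ has second moment at most $2N4^{L-r_t}+2$. Its entropy is therefore at most $L-r_t+c$. Describing $\Theta$, then $\bar X_B[T]$, and then these integers proves (11).

*Step 3: A lower bound.* Let $\imath_j(T)$ be the self-information of $\bar X_j[T]$, that is, minus the logarithm of the probability of its realized value. We claim that
$$\bar g_k(B)\ge E\min_T\Big[\sum_{j\in B}\imath_j(T)+k\,u(T)\Big]-n\log(L+1)-cn.\tag{12}$$

Let $\bar X'_B$ be an independent copy of $\bar X_B$, with output $\bar Y'$ under the same gains. By Jensen's inequality,
$$\bar g_k(B)=-E\log\Pr\{\bar Y'=\bar Y\mid\bar X_B,\mathsf H\}\ge-E\log\Pr\{\bar Y'=\bar Y\mid\bar X_B\}.\tag{13}$$

For two input values $x,x'$, let $r_t$ be the largest $r\le L$ such that $\max_j|x_{j,t}-x'_{j,t}|<2^{L-r}$. This defines a profile $T$. Equal outputs at $(i,t)$ require $|\sum_jh_{ij,t}(x_{j,t}-x'_{j,t})|<1$. If $r_t<L$, this sum is Gaussian with standard deviation at least $2^{L-r_t-1}$. So in all cases the event has probability at most $2^{1-(L-r_t)}$. By independence over $(i,t)$, the two outputs coincide with probability at most $2^{kn-ku(T)}$.

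The values of $\bar X_B[T]$ partition the inputs into cells. By the choice of $T$, the point $x'$ lies in the cell of $x$ or in an adjacent one. Indeed, the integers formed by the top $r_t$ bits differ by at most one for each $(j,t)$.

Let $p_T(x)$ be the probability of the cell of $x$. Let $\tilde p_T(x)$ be the total probability of that cell and the adjacent ones. Each cell is counted in at most $3^{Nn}$ such neighborhoods, so
$$E\big[\tilde p_T(\bar X_B)/p_T(\bar X_B)\big]\le3^{Nn}.$$
Because the inputs are independent of the gains,
$$\Pr\{\bar Y'=\bar Y\mid\bar X_B=x\}\le2^{kn}\sum_T2^{-ku(T)}\tilde p_T(x)\le2^{kn}\Big(\max_T2^{-ku(T)}p_T(x)\Big)\sum_T\frac{\tilde p_T(x)}{p_T(x)}.$$
Substitute this in (13). By Jensen's inequality, the expected logarithm of the last sum is at most $n\log(L+1)+Nn\log3$. By independence of the sources, $-\log p_T(\bar X_B)=\sum_j\imath_j(T)$. This proves (12).

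*Step 4: Combining the profiles.* For each $j\in B$, let $T_j$ attain the minimum in (12) for the set $B\setminus j$, with ties broken in a fixed way. Put $\Theta=(T_j)_{j\in B}$, so that $H(\Theta)\le Nn\log(L+1)$.

For each value $\theta$ of $\Theta$, define
$$f_l(T)=H(\bar X_l[T]\mid\Theta=\theta),\qquad f=\sum_{l\in B}f_l.$$
Each $f_l$ is nondecreasing and submodular, and it grows by at most one when a position is added. Cross-entropy is at least entropy, so $E[\imath_l(T_j)\mid\Theta=\theta]\ge f_l(T_j)$. Hence (12) gives
$$\sum_{j\in B}\bar g_k(B\setminus j)\ge E\Big[\sum_{l\in B}\sum_{j\ne l}f_l(T_j)+k\sum_{j\in B}u(T_j)\Big]-cn\log(L+1).\tag{14}$$

Fix $\theta$. Let $\Omega_r$ be the set of positions that lie in at least $r$ of the sets $T_j$. Define $\Omega_{r,l}$ in the same way with $T_l$ omitted. All these sets are profiles. Submodularity implies
$$\sum_{j\ne l}f_l(T_j)\ge\sum_{r=1}^{N-1}f_l(\Omega_{r,l}).$$
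Indeed, replace two incomparable sets by their union and intersection. This preserves the multiplicity of every position and does not increase the sum. It increases the sum of the squared sizes, so repeating it ends in a chain. That chain must be $(\Omega_{r,l})_r$.

Let $n_r$ be the number of positions that lie in exactly $r$ of the $T_j$. Then
$$\Omega_{r+1}\subseteq\Omega_{r,l}\subseteq\Omega_r,\qquad\sum_{l\in B}|\Omega_r\setminus\Omega_{r,l}|=rn_r.$$
For $r\le k$, use $f_l(\Omega_{r,l})\ge f_l(\Omega_r)-|\Omega_r\setminus\Omega_{r,l}|$. For $r>k$, use $f_l(\Omega_{r,l})\ge f_l(\Omega_{r+1})$. This yields
$$\sum_{l\in B}\sum_{j\ne l}f_l(T_j)\ge\sum_{r=1}^kf(\Omega_r)+\sum_{r=k+2}^Nf(\Omega_r)-\sum_{r=1}^krn_r.\tag{15}$$

We also have the identity
$$k\sum_{j\in B}u(T_j)-\sum_{r=1}^krn_r=(k+1)\sum_{r=1}^ku(\Omega_r)+k\sum_{r=k+2}^Nu(\Omega_r).\tag{16}$$
To check it, take a position that lies in exactly $m$ of the $T_j$. If $m\le k$, it contributes $kN-(k+1)m$ to each side. If $m>k$, it contributes $k(N-m)$ to each side.

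By (15) and (16), the bracket in (14) is at least
$$\sum_{r=1}^k\big[f(\Omega_r)+(k+1)u(\Omega_r)\big]+\sum_{r=k+2}^N\big[f(\Omega_r)+k\,u(\Omega_r)\big].$$
Average over $\Theta$ and apply (11) to each term. Up to $cn\log(L+1)$, each of the first $k$ terms is at least $\bar g_{k+1}(B)$, and each of the other $N-k-1$ terms is at least $\bar g_k(B)$. Since $L+1\le\log P$ for $P\ge16$, this proves (10). $\Box$

### B. Proof of Proposition 2

Let $R=\sum_iR_i$ and $W=W_{[K]}$, and let $\epsilon_n\to0$ denote Fano terms. Since the gains are independent of the inputs,
$$I(W;Y_1\mid\mathsf H)\le h(Y_1)-h(Z_1)\le n\,\mathcal C(KP).\tag{17}$$

*Part (i).* A destination that is given $Y_R$ can simulate the relay's broadcast. Hence $H(W_i\mid Y_i,Y_R,\mathsf H)\le n\epsilon_n$. The pair $(W,Y_R)$ is independent of $\mathsf H$, so exchanging the gains of destinations $1$ and $i$ shows that $H(W_i\mid Y_1,Y_R,\mathsf H)\le n\epsilon_n$. Therefore
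$$nR\le I(W;Y_1,Y_R\mid\mathsf H)+Kn\epsilon_n\le n\,\mathcal C(KP)+nC_{MAC}+Kn\epsilon_n.$$

*A chain of decoders.* The error probability of each destination depends only on its own channel. We may therefore make the noises $Z_{Ri}$ identical, so that all destinations receive the same signal $Y_0$ from the relay. As in the acyclic bound for index coding [14], reveal $Y_1,W_1,Y_2,W_2,\dots$ in this order. Fano's inequality gives
$$nR_k\le I(W_k;Y_{[k]}\mid W_{[k-1]},\mathsf H)+I(W_k;Y_0\mid Y_{[k]},W_{[k-1]},\mathsf H)+n\epsilon_n.\tag{18}$$
The middle terms are distinct terms in the chain rule expansion of $I(W,Y_{[K]};Y_0\mid\mathsf H)$. Their sum is thus at most $nC_{BC}$.

Let $g(k,a)$ be the average of $g_k(B)/n$ over all sets with $|B|=K-a$. Define
$$\ell_k=g(k,k-1)-g(k,k),\qquad\delta_k=g(k,k-1)-g(k-1,k-1),\qquad\Lambda_k=\sum_{i\le k}\ell_i,$$
with $\Lambda_0=\delta_{K+1}=0$. Sum (18) over $k\le m$ and average over all orderings of the users. By (6),
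$$\frac mKR\le C_{BC}+\Lambda_m+K\epsilon_n,\qquad m=0,\dots,K.\tag{19}$$

Conditioning reduces entropy, so the increment (7) is nonnegative, nonincreasing in $k$, and nondecreasing in $B$. With (17), this gives
$$\mathcal C(KP)\ge\delta_1\ge\dots\ge\delta_{K+1}=0,\qquad\delta_{k+1}\le g(k+1,k-1)-g(k,k-1).\tag{20}$$
The definitions also telescope to
$$g(k,k-1)=\sum_{i\le k}\delta_i-\Lambda_{k-1}.\tag{21}$$

*Part (ii).* By (8), (20) and (21), we have $(K-k+1)\ell_k\le k\,\mathcal C(KP)$. For $m\le K/2$, this gives $\Lambda_m\le m(m+1)\mathcal C(KP)/K$. Substitution in (19) proves the claim.

*Part (iii).* Let $\rho=c\log\log P$ and $\tau_s=\delta_s-\delta_{s+1}\ge0$. Average (1) over $|B|=K-k+1$ and use (20) to obtain
$$(K-k+1)\ell_k+k\delta_{k+1}\le g(k,k-1)+\rho.$$
Since $\sum_{i\le k}(\delta_i-\delta_{k+1})=\sum_{s\le k}s\tau_s$, equation (21) turns this into
$$(K-k+1)\Lambda_k\le(K-k)\Lambda_{k-1}+\sum_{s\le k}s\tau_s+\rho.$$
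Induction on $k$ now gives
$$\Lambda_k\le\sum_{s=1}^K\tau_s\,\frac{s(k-s+1)^+}{K-s+1}+k\rho.$$
The inductive step uses the identity $(K-k)(k-s)+(K-s+1)=(K-k+1)(k-s+1)$.

Substituting in (19) with $\lambda=m/K$, we get
$$\lambda R\le C_{BC}+\sum_{s=1}^K\tau_s(\lambda a_s-b_s)^++K\rho+K\epsilon_n.$$
Both sides are affine in $\lambda$ between consecutive multiples of $1/K$. The inequality therefore holds for all $\lambda\in[0,1]$.

If $s>\lceil K/2\rceil$, then $K-s+1\le s-1$, and (9) gives $\tau_s\le\delta_s\le c$. Moreover, $\sum_s\tau_s\le\mathcal C(KP)$ and $\lambda a_1-b_1\ge0$. Letting $n\to\infty$ yields
$$\lambda C_\Sigma\le C_{BC}+\mathcal C(KP)\max_{s\le\lceil K/2\rceil}(\lambda a_s-b_s)+c\log\log P.$$
Divide by $\mathcal C(P)$ and let $P\to\infty$ to obtain (2). $\Box$

### C. Proof of Proposition 3

Let $q=M+p$. Choose unit vectors $v_1,\dots,v_M\in\mathbb R^p$ such that any $p$ of them are independent. Choose a $p\times q$ matrix $Q$ with orthonormal rows and with all $p\times p$ minors nonzero. Both can be obtained from Vandermonde matrices. For $p=1$, take $v_m=1$ and $Q=(1,\dots,1)/\sqrt q$.

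*Codeword generation and encoding:* Divide the IC block into frames of $M$ channel uses. Each source has an independent random codebook with $p$ i.i.d. $\mathcal N(0,P)$ symbols per frame. If these symbols form the vector $w$, the source sends $w^Tv_m$ at position $m$ of the frame. The usual arbitrarily small power back-off is omitted.

Each source also sends its message to the relay. Equal rates with sum below $C_{MAC}$ lie in the capacity region of the symmetric multiple access channel, so the relay recovers all codewords with high probability.

*Grouping:* Partition the space $\mathbb R^{MK(K-1)}$ of the cross gains of a frame into cubes of side $\epsilon=\min\{1,(KP)^{-1/2}\}$. Let $\pi_z$ be the probability of cube $z$. Fix a finite set of cubes and a small $\zeta>0$. For each cube $z$ in the set, form $\lfloor(1-\zeta)\pi_zn/(Mq)\rfloor$ groups of $q$ frames from the earliest frames that fall in $z$.

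By the law of large numbers, enough frames are available with high probability. The relay and the destinations can all compute the grouping. It is independent of the codewords and of the direct gains.

*Relaying:* In a group, arrange the symbols of source $j$ as a $q\times p$ matrix $U_j$, with one row per frame. The $p^2$ entries of $QU_j$ are i.i.d. $\mathcal N(0,P)$. The relay rounds each to the nearest multiple of $1/\sqrt K$, obtaining $\widehat U_j$. Each rounded entry has entropy at most
$$\tfrac12\log\Big(2\pi e\big(2KP+\tfrac12+\tfrac1{12}\big)\Big)<\mathcal C(KP)+3.$$
A group occupies $Mq$ channel uses. So under (3), the relay can compress all the $\widehat U_j$ and deliver them to every destination with vanishing error probability.

*Decoding:* Let $y_{i,m}\in\mathbb R^q$ collect the outputs of destination $i$ at position $m$ of the frames in a group. Let $\Delta_m$ be the diagonal matrix of the corresponding direct gains, and let $\bar h_{ij,m}$ be the coordinates of the center of the cube. The destination computes
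$$Qy_{i,m}-\sum_{j\ne i}\bar h_{ij,m}\widehat U_jv_m=Q\Delta_mU_iv_m+\nu_m,\qquad m\in[M].$$

The error $\nu_m$ consists of unit-variance noise and one term for each $j\ne i$. Given the gains, these terms are independent and have zero mean. Each term has two parts. The mismatch between the cross gains and the cube center contributes variance at most $\epsilon^2P/4\le1/(4K)$ per entry. Rounding contributes at most $\bar h_{ij,m}^2/(4K)$. Hence each entry of $\nu_m$ has second moment at most
$$1+\sum_{j\ne i}\frac{1+\bar h_{ij,m}^2}{2K}.$$
When the cube is drawn from $\pi$, we have $E\bar h_{ij,m}^2\le9/4$, so the average of this bound is at most $3$.

Together with $\widehat U_i$, destination $i$ thus observes $G(U_i)+\nu$, where
$$G(U)=(QU,\ Q\Delta_1Uv_1,\ \dots,\ Q\Delta_MUv_M).$$
This is a linear map between spaces of dimension $pq$. Every entry of $\nu$ has average second moment at most $3$.

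*The map $G$ is almost surely invertible.* Replace its first component by $Q\Delta_0U$, with $\Delta_0$ diagonal. Let $\Delta_0$ be the indicator of the last $p$ frames. For $m\in[M]$, let $\Delta_m$ be the indicator of frames $m,\dots,m+p-1$, taken cyclically in $[M]$.

Suppose that $U$ is mapped to zero. Since the minors of $Q$ are nonzero, the last $p$ rows of $U$ vanish, and each other row is orthogonal to $p$ of the vectors $v_m$. Hence $U=0$.

The determinant of the extended map is therefore a nonzero polynomial in $\Delta_0,\dots,\Delta_M$. In particular, it is nonzero at some point where $\Delta_0$ is invertible. The substitution $U\mapsto\Delta_0^{-1}U$ then shows that $\det G$ is a nonzero polynomial. Consequently $\Gamma=E\log|\det G|$ is finite, and it depends only on $p$, $M$ and the fixed choices above.

*Rate:* Over the random codebooks, the groups belonging to one cube are i.i.d. uses of a memoryless channel from $U_i$ to $G(U_i)+\nu$, with the gains known at the decoder. Let $\zeta\to0$ and let the finite set of cubes grow. Single-user decoding then achieves the $\pi$-average of the mutual informations of these channels. This average is at least
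$$h(U_i)+\Gamma-h(\nu)\ge\frac{pq}2\log\frac P3+\Gamma$$
bits per group. Multiplying by $K/(Mq)$ gives (4), with $\gamma_{p,M}=3\cdot2^{-2\Gamma/(pq)}$.

For $p=1$, the matrix $\sqrt q\,G$ has one all-ones row and $M$ standard Gaussian rows. By Gram–Schmidt orthogonalization, $(\det G)^2$ is distributed as $q^{-M}\prod_{k=1}^M\chi_k^2$. We have $E\ln\chi^2_k\ge\ln k-2$ and $M!\ge((M+1)/e)^M$. Hence $E\ln(\det G)^2\ge-3M$, and $\gamma_{1,M}\le3e^3$. $\Box$

### D. Proof of Proposition 5

With blind sources, the IC alone has one DoF, by Proposition 2(*i*) and time division. The OBRC alone has $\min\{\eta_{MAC},\eta_{BC}\}$ DoF, by the cut-set bound and decode-and-forward. Both statements, and the bound $d_\Sigma\le1+\eta_{MAC}$, remain valid in cases (*i*) and (*ii*). In those cases it remains to prove $d_\Sigma\le1+\eta_{BC}$.

*Part (i).* The pair $(W,Y_0)$ is now independent of $\mathsf H$. The proof of Proposition 2(*i*), with $Y_0$ in place of $Y_R$, gives $C_\Sigma\le\mathcal C(KP)+C_{BC}$.

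*Part (ii).* Fano's inequality gives
$$nR_i\le I(W_i;Y_i\mid\mathsf H)+nC_{BC}/K+n\epsilon_n.$$
By statistical equivalence and independence of the messages,
$$\sum_iI(W_i;Y_i\mid\mathsf H)=\sum_iI(W_i;Y_1\mid\mathsf H)\le I(W;Y_1\mid\mathsf H).$$
The claim follows from (17).

*Part (iii).* With CSI at the sources, interference alignment achieves $K/2$ DoF on the fading IC [4], [8]. Signal relaying adds $\eta_{BC}$.

For the converse, let $m=K/2$. The signals $(Y_{[m]},Y_0,\mathsf H)$ suffice to decode $W_{[m]}$. Hence
$$nR\le I(W;Y_{[m]},Y_0\mid\mathsf H)+\sum_{i>m}\big[h(Y_i\mid Y_{[m]},X_{[m]},\mathsf H)-h(Z_i)\big]+2Kn\epsilon_n.$$
By (9), the sum is at most $cn$. The Cauchy–Schwarz and Jensen inequalities, with $1+ab\le(1+a)(1+b)$, give
$$h(Y_i\mid\mathsf H)-h(Z_i)\le n\,\mathcal C(K)+n\,\mathcal C(KP),$$
even for inputs that depend on $\mathsf H$. Thus $C_\Sigma\le m\,\mathcal C(KP)+C_{BC}+c$. $\Box$
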